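\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\clip}{clip}

\title{On Chaos and Universality in Linear Bertrand Games\\ with Best Response Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study simultaneous best responses in the Bertrand model with differentiated substitutes, linear demand, constant unit costs and non-negative quantities. In the linear Cournot model such updates converge to an equilibrium or a two-period oscillation, and Liu, Lu, Shan and Wang asked about the extension to price competition. Under the convention that a firm unable to sell at a profit prices at cost, two firms always converge, but we find an open set of three-firm markets that are chaotic on an open set of initial prices. Our main theorem needs no such convention. It states that every continuous piecewise affine map of a cube is realized exactly, on a locally attracting invariant set, by two rounds of best responses in some linear Bertrand market. The market can have arbitrarily weak cross-price effects and a locally stable equilibrium in which all firms sell. It follows that stable oscillations can have period exponential in the number of firms, and that in one fixed market it is undecidable whether given initial prices lead to a two-period oscillation.
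\end{abstract}

\section{Introduction}

Bertrand competition~\cite{bertrand} is the basic model of firms that compete in prices. With identical products a firm wants to undercut its rivals by an arbitrarily small amount, so best responses generally do not exist. Price adjustment is therefore studied with differentiated products, most often with linear demand and constant unit costs~\cite{shubik,singh}. This model is a standard example of stability. If demand is treated as an affine function at all prices, best responses are increasing and form a contraction, so they converge for any number of firms~\cite{milgrom,matsumoto}.

Quantity competition has the opposite reputation, since Theocharis~\cite{theocharis} showed that the linear Cournot equilibrium is unstable with more than three firms. Both conclusions come from formulas that allow negative quantities. C\'anovas et al.~\cite{canovas} restored the non-negativity constraint in the Cournot model. Liu, Lu, Shan and Wang~\cite{liu} then proved that its instability is mild: every trajectory converges to an equilibrium or a two-period oscillation, and the oscillations can be found in linear time. They left the Bertrand model as an open problem. This leads to the following question:
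\begin{quote}
{\em When quantities must be non-negative, how complicated can simultaneous best responses in prices be?}
\end{quote}

We show that they can be as complicated as any continuous piecewise affine dynamical system on a cube. Our results are as follows.
\begin{itemize}
\item We find the exact number of firms at which the two-period property fails. Suppose that a firm unable to sell at a profit prices at cost. Then two firms always converge (Theorem~\ref{thm:two}). In an open set of three-firm markets there are oscillations of every even period, and almost every trajectory from an open set converges to no periodic orbit (Theorem~\ref{thm:three}). With five or more firms, every even period can occur even when demand is fully symmetric (Theorem~\ref{thm:sym}).
\item We prove that price adjustment is universal (Theorem~\ref{thm:main}). For every continuous piecewise affine map $g$ of a $d$-dimensional cube, there is a market in which the prices of $d$ firms, observed every second round, follow $g$ exactly on a locally attracting set. All best responses along these trajectories are unique. The market has arbitrarily weak cross-price effects and a locally stable equilibrium in which every firm sells, so the affine analysis would declare it globally stable.
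\item We deduce that stable oscillations can have any even period, and periods exponential in the number of firms (Corollary~\ref{cor:period}). In one fixed market, convergence to a two-period oscillation from given initial prices is undecidable (Corollary~\ref{cor:undec}).
\end{itemize}
If the firms in these same markets choose quantities, no period above two occurs (Remark~\ref{rem:cournot}). The complexity thus comes from the choice of price as the strategic variable.

\subsection{Related work}

Linear demand with non-negative quantities goes back to Shubik and Levitan~\cite{shubik}. Ledvina and Sircar~\cite{ledvina} and Federgruen and Hu~\cite{fh15} studied price equilibria in which some products are not sold. Federgruen and Hu~\cite{fh21} proved global convergence to a distinguished equilibrium when firms follow a particular response mapping. Our firms maximize their actual profit against the prices of the previous round.

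The closest work on the Bertrand side is by Cumbul and Vir\'ag~\cite{cumbul}. They showed that with more than two firms the game need not be supermodular. Several firms may jointly hold a rival at zero demand, which produces downward-sloping best responses and a continuum of equilibria. This limit pricing mechanism is due to them, and all our constructions use it. We determine what it can generate over time.

Chaos in oligopoly is well known when demand is nonlinear or firms use gradient rules; see, for example,~\cite{rand,cheung}. Very general dynamics can also be obtained when the payoff functions may be designed freely~\cite{dana,andrade}. In our setting the only data are the coefficients of a linear demand system and the unit costs, and there is no step size. We use the max-min representation of piecewise affine functions~\cite{ovch} and the simulation of Turing machines by piecewise affine maps~\cite{moore,koiran}. The energy argument in Remark~\ref{rem:cournot} comes from the theory of symmetric neural networks~\cite{goles,marcus}.

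\section{Preliminaries}

There are $n$ firms. Firm $i$ sells one product, has unit cost $c_i$ and sets a price $p_i\ge c_i$. When all products are sold, demand is $a-p+Sp$. The matrix $S=(s_{ij})$ is symmetric and non-negative with zero diagonal, and its largest row sum $\|S\|$ is less than one. Thus the products are substitutes and own-price effects dominate. If $s_{ij}>0$, we call $i$ and $j$ {\em neighbors}, joined by a {\em link} of weight $s_{ij}$. We use the maximum norm for vectors, and write $x_+=\max\{x,0\}$ coordinatewise.

We work with the markups $m=p-c$. With $e=a-(I-S)c$, the affine demand formula becomes
\[
L(m)=e-m+Sm .
\]
We call $(S,e)$ a {\em market}, $e_i$ the {\em intercept} of firm $i$, and $L_i(m)$ its {\em slack}. Every $e\in\R^n$ arises from positive $a$ and $c$, by taking all costs equal and large.

Actual demand $q(m)$ is the choice of a consumer who maximizes $(Ba-p)^\top q-\frac12q^\top Bq$ over $q\ge0$, where $B=(I-S)^{-1}$. With multipliers $\gamma\ge 0$, the optimality conditions are $q=L(m-\gamma)\ge0$ and $q^\top\gamma=0$. Equivalently,
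\begin{equation}\label{eq:demand}
\gamma=(S\gamma-L(m))_+,\qquad q=(L(m)-S\gamma)_+ .
\end{equation}
In words, an unsold product affects the others through the price at which its demand just vanishes. The right-hand side of the first equation is a contraction in $\gamma$, so the solution is unique and continuous in $(m,e)$.

Firm $i$ is {\em in}, {\em marginal} or {\em out} according as $L_i-(S\gamma)_i$ is positive, zero or negative. Being in and being out persist under small perturbations. A firm that is in has $\gamma_i=0$. A firm whose neighbors are all in has $\gamma_i=(-L_i)_+$.

\begin{lemma}\label{lem:br}
Fix $m_{-i}$. The demand of firm $i$ at markup $\mu$ is $D_i(\mu)_+$, where $D_i\le L_i$ is concave with slopes in $[-1,-1+\|S\|]$. While $i$ is in, each $\gamma_j$ is non-increasing and $1$-Lipschitz in $\mu$. If $D_i(0)>0$, the best response is unique and positive. A markup $\mu>0$ is the unique best response if and only if
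\begin{equation}\label{eq:foc}
|D_i'(\mu-)|\le \frac{D_i(\mu)}{\mu}\le |D_i'(\mu+)| .
\end{equation}
\end{lemma}

\begin{proof}
Let $(\tilde\gamma_j(\mu))_{j\ne i}$ solve $\tilde\gamma_j=(\sum_{l\ne i}s_{jl}\tilde\gamma_l-L_j(\mu,m_{-i}))_+$. Iterating this contraction from zero preserves the properties of being convex, non-increasing and $1$-Lipschitz in $\mu$, so each $\tilde\gamma_j$ has them. Then $D_i=L_i-\sum_js_{ij}\tilde\gamma_j$ is concave with the stated slopes.

If $D_i(\mu)\ge0$, then $\gamma_i=0$ and $\gamma_j=\tilde\gamma_j(\mu)$ solve Eq.~\eqref{eq:demand}, and $q_i=D_i(\mu)$. Otherwise let $\mu_0<\mu$ be the zero of $D_i$. Then $\gamma_i=\mu-\mu_0$ and $\gamma_j=\tilde\gamma_j(\mu_0)$ solve Eq.~\eqref{eq:demand}, and $q_i=0$. Finally, $\mu D_i(\mu)$ is strictly concave for $\mu\ge0$, and Eq.~\eqref{eq:foc} is its first-order condition.
\end{proof}

If $D_i(0)\le0$, every admissible price earns zero. In that case the firm prices at cost, as in~\cite{ledvina}. This is the counterpart of truncating quantities at zero in the Cournot model.

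\begin{definition}[Best response dynamics]
Let $F_i(m)$ be the best response of firm $i$ if $D_i(0)>0$, and let $F_i(m)=0$ otherwise. A trajectory is a sequence with $m^{t+1}=F(m^t)$. A fixed point of $F$ is a Nash equilibrium. An oscillation of period $T$ is a periodic orbit of least period $T$. It is stable if it is locally asymptotically stable.
\end{definition}

\begin{remark}\label{rem:cournot}
If the firms of a market $(S,e)$ choose quantities, their markups are $v-Bq$ with $v=Be$. Following~\cite{goles,marcus}, put
\[
V(q,r)=\sum_i\big(B_{ii}(q_i^2+r_i^2)-v_i(q_i+r_i)\big)+\sum_{i\ne j}B_{ij}q_ir_j .
\]
This function is symmetric, and it is bounded below for $q,r\ge0$ because $B\ge0$. The Cournot update $q^{t+1}$ minimizes $V(\cdot,q^t)$ over non-negative vectors. Hence $V(q^{t+1},q^t)\le V(q^t,q^{t-1})-\sum_iB_{ii}(q_i^{t+1}-q_i^{t-1})^2$, and $q^{t+2}-q^t\to0$.
\end{remark}

\section{Oscillations with Few Firms}

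We begin with the duopoly, where the usual picture is correct. The argument is elementary, and we include it to show that three is the exact threshold.

\begin{theorem}\label{thm:two}
For $n=2$, the map $F$ has a unique fixed point and every trajectory converges to it.
\end{theorem}

\begin{proof}
Let $s=s_{12}$. The case $s=0$ is trivial. For $s>0$ we have $D_1(\mu)=e_1-\mu+s\min\{m_2,e_2+s\mu\}$, with a kink at $\kappa=(m_2-e_2)/s$. Put $Q=D_1(\kappa)$. The profit parabolas to the left and right of the kink peak at $\frac\kappa2+\frac{Q}{2(1-s^2)}$ and $\frac\kappa2+\frac Q2$. For each sign pattern of $(\kappa,Q)$, Lemma~\ref{lem:br} gives
\[
F_1(m_2)=\left(\min\left\{\frac{e_1+se_2}{2(1-s^2)},\ \max\left\{\frac{e_1+sm_2}{2},\frac{m_2-e_2}{s}\right\}\right\}\right)_+ ,
\]
and similarly for $F_2$. So $G=F_1\circ F_2$ is bounded, continuous, non-decreasing and piecewise affine. Its slope is at most $1/2$ unless both factors have slope $1/s$.

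Suppose this exception occurs on one side of a fixed point of $G$. Then $L_1=L_2=0$ at the corresponding fixed point $m$ of $F$, so neither firm sells. A positive value of $F_i$ requires positive sales, so $m=0$. Hence $e=0$ and $G\equiv0$, a contradiction.

Therefore $G(\mu)-\mu$ is strictly decreasing near each of its zeros, and it has exactly one zero. Since $m_1^{t+2}=G(m_1^t)$, the even and odd subsequences of $m_1^t$ are monotone and bounded. Both converge to this zero, and $m_2^{t+1}=F_2(m_1^t)$ converges as well.
\end{proof}

With more firms, several of them can hold the same rival at zero demand. The next lemma describes their responses.

\begin{lemma}\label{lem:limit}
Let $i<n$ with $s_{in}>0$, and fix $m_{-i}$. Let $\kappa$ be the markup of firm $i$ at which $L_n=0$, let $h$ maximize $\mu(L_i+s_{in}L_n)$ over $\mu\in\R$, and let $\mu^*=\min\{h,\kappa\}$. If, at $(\mu^*,m_{-i})$, firms $1,\dots,n-1$ are in and $L_i\le\mu^*$, then $F_i(m)=\mu^*$.
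\end{lemma}

\begin{proof}
We have $0<D_i(\mu^*)\le\mu^*$. Near $\mu^*$ we have $D_i=L_i+s_{in}\min\{0,L_n\}$, whose slope is $-(1-s_{in}^2)$ to the left of $\kappa$ and $-1$ to the right. If $h<\kappa$, Eq.~\eqref{eq:foc} holds at $h$ with equalities. If $\kappa\le h$, then $D_i(\kappa)\ge(1-s_{in}^2)\kappa$, so Eq.~\eqref{eq:foc} holds at $\kappa$.
\end{proof}

\begin{theorem}\label{thm:three}
Consider any three-firm market sufficiently close to
\[
s_{12}=s_{13}=\tfrac25,\qquad s_{23}=\tfrac1{20},\qquad e=(144029.4,\ 159750,\ -45000).
\]
It has oscillations of every even period, and $F^2$ is Li--Yorke chaotic on an invariant segment. Moreover, there is a non-empty open set of initial markups from which almost every trajectory converges to no periodic orbit.
\end{theorem}

The idea is that firms 1 and 2 both cut prices to exclude firm 3, overshoot because they move together, and then both raise prices. The size of the overshoot follows an expanding tent map.

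\begin{proof}
Start with the displayed market, and put $\xi_1=\frac25(m_1-10^5)$ and $\xi_2=\frac1{20}(m_2-10^5)$. Then
\begin{align*}
L_1&=84029.4-2.5\,\xi_1+8\,\xi_2+0.4\,m_3,\\
L_2&=99750+\xi_1-20\,\xi_2+0.05\,m_3,\\
L_3&=\xi_1+\xi_2-m_3 .
\end{align*}
The points $h$ of Lemma~\ref{lem:limit} solve $L_1+0.4L_3=0.84\,m_1$ and $L_2+0.05L_3=0.9975\,m_2$. These equations reduce to $\xi_1=7+2\xi_2$ and $\xi_2=\xi_1/38$.

For $\xi_1,\xi_2\in[-5,10]$ and $m_3\in[0,5]$, firms 1 and 2 are in, $L_1<m_1$, and $L_2-m_2=-250+\xi_1-40\xi_2+0.05m_3<0$. By Lemmas~\ref{lem:br} and~\ref{lem:limit}, on the region $|\xi_1|,|\xi_2|,m_3\le5$ the update is
\begin{equation}\label{eq:tri}
\xi_1'=\min\{C+\alpha\xi_2,\ m_3-\xi_2\},\quad
\xi_2'=\min\{\beta\xi_1,\ m_3-\xi_1\},\quad
m_3'=\tfrac12(\xi_1+\xi_2)_+,
\end{equation}
with $(C,\alpha,\beta)=(7,2,\frac1{38})$.

For a nearby market use $\xi_i=s_{i3}(m_i-M_i)$, where $(M_1,M_2)$ is the point at which the line $e_3+s_{13}m_1+s_{23}m_2=0$ meets the line $m_2=h$ of firm 2. The inequalities above are strict, so Eq.~\eqref{eq:tri} still holds, with nearby constants $(C,\alpha,\beta)$.

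Let $W$ be the set of states $(\xi_1,\xi_2,m_3)=(y,z,\nu)$ with $y\in[0.5,3.2]$, $|z|\le0.02$ and $\nu\in[0,0.02]$. Applying Eq.~\eqref{eq:tri} twice gives
\begin{align*}
F(y,z,\nu)&=\big(\nu-z,\ \nu-y,\ \tfrac12(y+z)\big),\\
F^2(y,z,\nu)&=\big(\min\{C-\alpha y+\alpha\nu,\ \tfrac32y+\tfrac12z-\nu\},\ \beta(\nu-z),\ 0\big).
\end{align*}
The map $y\mapsto\min\{7-2y,\frac32y\}$ sends $[0.5,3.2]$ into $[0.6,3]$. Hence $F^2(W)\subset W$, while $F(W)\cap W=\emptyset$.

\paragraph{Periodic orbits}
On the segment $z=\nu=0$, the map $F^2$ is $\varphi(y)=\min\{C-\alpha y,\frac32y\}$. For $(C,\alpha)=(7,2)$ it has the orbit
\[
\tfrac{14}{11}\mapsto\tfrac{21}{11}\mapsto\tfrac{63}{22}\mapsto\tfrac{14}{11}.
\]
This orbit avoids the turning point $2$ and has multiplier $-9/2$, so it persists for nearby constants. A continuous interval map with an orbit of period three has orbits of all periods and is Li--Yorke chaotic~\cite{liyorke}. An orbit of period $T$ for $\varphi$ is an oscillation of period $2T$ for $F$.

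\paragraph{Typical trajectories}
Fix the initial values $z$ and $\nu$. The first coordinate at round $2k$ then satisfies $y_{k+1}=\varphi_k(y_k)$. Here $\varphi_k$ does not depend on $y_0$, it has two affine branches with slopes $\frac32$ and $-\alpha<-\frac32$, and these branches converge to those of $\varphi$. The points $y_0$ that follow a prescribed sequence of $k$ branches form an interval of length at most $3(2/3)^k$. The same expansion shows that $\varphi$ has only countably many periodic points.

Suppose the trajectory converges to a periodic orbit. Then $y_k-\bar y_k\to0$ for a periodic orbit $(\bar y_k)$ of $\varphi$. After some time $k_0$, the point $y_k$ uses the same branch as $\bar y_k$ whenever $\bar y_k$ is not the turning point. The turning point is not fixed, so this exception never occurs twice in a row.

For given $(\bar y_k)$ and $k_0$, at most $2^{k_0+1+k/2}$ branch sequences of length $k$ are therefore possible. Since $2\sqrt2/3<1$, the corresponding points $y_0$ form a null set. A countable union and Fubini's theorem show that almost every point of $W$ converges to no periodic orbit.
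\end{proof}

Long periods do not depend on unequal cross-price effects.

\begin{theorem}\label{thm:sym}
For every $n\ge5$ there is a market with $s_{ij}=1/n$ for all $i\ne j$, with equal $a_i$, and with $c_1=\dots=c_{n-1}<c_n$, that has oscillations of every even period.
\end{theorem}

\begin{proof}
Let $s=1/n$, let $M$ be large, and put $\xi_i=s(m_i-M)$ for $i<n$. Choose $e$ so that, at $\xi=0$ and $m_n=0$, we have $L_n=0$ and $L_i=(1-s^2)(M+2/s)$ for $i<n$. Then $e_1=\dots=e_{n-1}>e_n$. For a large common value of the $a_i$, the costs $c=B(a-e)$ are positive and ordered as stated.

On a fixed bounded set of $(\xi,m_n)$, the first $n-1$ firms are in and $L_i-m_i=-s^2M+O(1)<0$. When all $\xi_i$ equal a common value $\xi$, Lemma~\ref{lem:limit} gives
\[
\xi'=\min\Big\{1+\frac{n-2}{2(n-1)}\,\xi,\ m_n-(n-2)\xi\Big\},\qquad m_n'=\frac{n-1}2\,\xi_+ .
\]
For $y\ge0$, two rounds send $(\xi,m_n)=(y,0)$ to $(\min\{1-\alpha y,\ \sigma y\},0)$, where
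\[
\alpha=\frac{(n-2)^2}{2(n-1)}\ge\frac98,\qquad \sigma=(n-2)^2+\frac{n-1}2\ge11 .
\]
Since $1/\alpha+1/\sigma<1$, the peak $\sigma/(\alpha+\sigma)$ exceeds $1/\alpha$. So two disjoint closed subintervals of $[0,1/\alpha]$ are each mapped onto $[0,1/\alpha]$, and there are positive periodic points of every period. Along their trajectories $\xi$ changes sign in every round, so the period for $F$ is twice as long.
\end{proof}

\section{Universal Oscillation}

We now show that the tent map can be replaced by any continuous piecewise affine map of a cube. The construction uses two kinds of response. A {\em free} firm follows the usual affine rule. A {\em pinned} firm sits at a kink of its demand, so it reacts to the position of the kink and ignores all other small changes.

\begin{lemma}\label{lem:local}
Let $P$ be a profile, let $j$ be a firm, and let $P_j'>0$ and $0<s<1$. The hypotheses below refer to the profile $(P_j',P_{-j})$. The conclusions hold at the profile $P+\delta$ in the market $(S,e+\Delta)$, for all sufficiently small $\delta$ and $\Delta$.
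\begin{enumerate}
\item[(a)] Suppose $L_j=P_j'$ and all neighbors of $j$ are in. Then the unique best response of $j$ is
\begin{equation}\label{eq:free}
P_j'+\tfrac12\big(\Delta_j+(S\delta)_j\big).
\end{equation}
\item[(b)] Suppose $L_j=(1-s^2/2)P_j'$. Let $\Pi$ be a non-empty set of neighbors of $j$, called pins. Suppose each pin has zero slack, is linked to $j$ with weight $s$, and has all its own neighbors in. Suppose the other neighbors of $j$ are in, except possibly for a set $R$ with $\sum_{l\in R}s_{jl}\le s^2/4$ and $\sum_{l\in R}s_{jl}\gamma_l\le s^2P_j'/4$. Then the unique best response of $j$ is
\begin{equation}\label{eq:pinned}
P_j'+\max_{f\in\Pi}\ \frac1s\Big(\delta_f-\Delta_f-\sum_{l\ne j}s_{fl}\delta_l\Big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) we have $D_j=L_j$ near $(P_j',P_{-j})$, and Eq.~\eqref{eq:free} solves Eq.~\eqref{eq:foc}.

In (b), let $\kappa_f$ be the markup of $j$ at which the perturbed slack of $f$ vanishes. Then Eq.~\eqref{eq:pinned} equals $\mu^*=\max_f\kappa_f$. For $\mu$ near $P_j'$,
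\[
D_j(\mu)=L_j-s^2\sum_{f\in\Pi}(\kappa_f-\mu)_+-\sum_{l\in R}s_{jl}\gamma_l .
\]
By Lemma~\ref{lem:br}, $|D_j'(\mu^*-)|\le1-s^2$ and $|D_j'(\mu^*+)|\ge1-s^2/4$. For $\delta=\Delta=0$, the ratio $D_j(\mu^*)/\mu^*$ lies in $[1-3s^2/4,\,1-s^2/2]$. So Eq.~\eqref{eq:foc} holds for all small perturbations.
\end{proof}

Let $g:\R^d\to[0,1]^d$ be continuous and piecewise affine, with finitely many pieces. Any such map of the cube extends to $\R^d$ by first applying $\clip(x)=\min\{1,x_+\}$ to each coordinate. A continuous piecewise affine function is a maximum of minima of its affine pieces~\cite{ovch}. We can therefore write
\begin{equation}\label{eq:maxmin}
g_i(x)=\max_{u\in U_i}\ \min_{f\in A_u}\ \ell_f(x),\qquad \ell_f(x)=b_f+\sum_{j=1}^dv_{fj}x_j,
\end{equation}
with pairwise disjoint non-empty finite index sets. Let $N$ be the total number of terms $\ell_f$.

\begin{theorem}\label{thm:main}
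For every such $g$ and every $\varepsilon>0$, there are a market with $n\le8N+15$ firms and $\|S\|\le\varepsilon$, a profile $P$, and constants $C,r>0$ with the following properties.
\begin{enumerate}
\item Write $m^{2k}=P+(x^k,y^k)$ with $x^k\in\R^d$ and $y^k\in\R^{n-d}$. If $x^0\in[-1,2]^d$ and $\|y^0\|\le r$, then every firm has a unique best response in every round, and
\[
\|y^k\|+\|x^{k+1}-g(x^k)\|\le C\,(2/3)^k\,\|y^0\|\qquad\text{for all }k\ge0 .
\]
In particular, $F^2(P+(x,0))=P+(g(x),0)$ for all $x\in[0,1]^d$.
\item The market has a locally asymptotically stable Nash equilibrium in which every firm sells a positive quantity.
\end{enumerate}
If the coefficients in Eq.~\eqref{eq:maxmin} are rational, then $S$, $e$ and $P$ can be taken rational.
\end{theorem}

We build a two-period oscillation near which Lemma~\ref{lem:local} evaluates Eq.~\eqref{eq:maxmin}. In Step 1 we allow {\em seasonal} intercepts, which depend on the parity of the round. Steps 2 and 3 replace the seasons by additional firms. The firms of Step 3 oscillate by themselves, and those of Step 2 pass this oscillation on without being disturbed by the computation.

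\begin{proof}
Assume $\varepsilon\le1/2$. We choose, in this order, a small $s$, a large $\Lambda$, a large $\Gamma$ and a small $\theta$. Implied constants may depend on $g$ and on parameters chosen earlier. Parities $\tau$ are taken modulo two.

We will specify target profiles $P^0$ and $P^1$, and write $P^t$ for the target of round $t$. The {\em deviation profile} of firm $j$ at parity $\tau$ is $(P_j^{\tau+1},P^\tau_{-j})$.

\paragraph{Step 1: a seasonal market}
Fix $K>\max|v_{fj}|$. We introduce the following firms.
\begin{itemize}
\item The {\em gates} are the {\em state firms} $1,\dots,d$ and one firm for each $u\in\bigcup_iU_i$.
\item Each gate has its own {\em anchors}. Gate $u$ has one anchor for each $f\in A_u$. State firm $i$ has one anchor $\tilde u$ for each $u\in U_i$.
\item Each anchor $f$ has two {\em satellites}, $f_0$ and $f_1$.
\item There is one further firm $w$.
\end{itemize}
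Link each anchor to its gate and to its two satellites with weight $s$. The only other links are
\[
s_{fj}=s(v_{fj}+K),\qquad s_{wj}=2\sqrt s,\qquad s_{\tilde uu}=s,\qquad s_{\tilde uw}=K\sqrt s,
\]
for all $u$, all $f\in A_u$ and all state firms $j$. All row sums are $O(\sqrt s)$.

The gates $u$ and their anchors {\em work} at parity $0$ and {\em rest} at parity $1$. The state firms and their anchors do the reverse. Put $H=2-s-s^2/2$. The targets and the types of the firms at parity $\tau$ are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Firm & $P^\tau$ & $P^{\tau+1}$ & Type & Slack at $P^\tau$\\
\midrule
$w$ & $2$ & $2$ & free & $2$\\
resting gate & $2$ & $3$ & free & $4$\\
working gate & $3$ & $2$ & pinned & $1-s^2$\\
resting anchor & $1$ & $H$ & pinned & $3+O(s)$\\
working anchor & $H$ & $1$ & pinned & $s$\\
satellite $f_\tau$ & $1$ & $\frac12\big(1+s(P_f^\tau-P_f^{\tau+1})\big)$ & free & $s(P_f^\tau-P_f^{\tau+1})$\\
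satellite $f_{\tau+1}$ & $\frac12+O(s)$ & $1$ & free & $\frac32+O(s)$\\
\bottomrule
\end{tabular}
\end{center}
The exact target in the last row is given by the row above it, with the parities exchanged. Responses to a round of parity $\tau$ are computed with intercepts $e^\tau$, defined by
\begin{equation}\label{eq:rule}
e_j^\tau+(SP^\tau)_j=
\begin{cases}
2P_j^{\tau+1}&\text{if $j$ is free at parity $\tau$},\\
(2-s^2/2)P_j^{\tau+1}&\text{if $j$ is pinned at parity $\tau$}.
\end{cases}
\end{equation}
This gives the last column of the table. It also gives each firm, at its own deviation profile, the slack required by Lemma~\ref{lem:local}.

We check the other hypotheses of that lemma. A deviation changes the slacks of the other firms by $O(\sqrt s)$. So only the working anchors and the satellites $f_\tau$ need attention.

Apart from its own deviation, the slack of $f_\tau$ changes only when $f$ deviates, and it then becomes exactly zero. Otherwise it is positive if $f$ works and negative if $f$ rests.

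A working anchor $f$ has only two neighbors whose deviations lower their markups. One is its own gate, which moves from $3$ to $2$ and makes the slack of $f$ exactly zero. The other is $f_\tau$, which moves down by less than $1/2$ and leaves $f$ with slack above $s/2$.

Thus, at every deviation profile, the only negative slacks belong to satellites of resting anchors. These slacks are $O(s)$, while resting anchors have slack above $1$. Hence $\gamma=(-L)_+$ solves Eq.~\eqref{eq:demand}, and each firm is in, marginal or out according to the sign of its slack.

It follows that Lemma~\ref{lem:local}(a) applies to every free firm. Lemma~\ref{lem:local}(b) applies to every pinned firm with $R=\emptyset$. The pins of a working gate are its anchors, and the only pin of an anchor $f$ is $f_\tau$.

\paragraph{Step 2: buffers}
Add two {\em buffers}, one for each parity. The buffer of parity $\tau$ has target $3\Lambda$ at parity $\tau$ and target $2\Lambda$ at the other parity. Each buffer $z$ has two satellites $z_0,z_1$, linked to it with weight $s$, with targets
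\[
P^\tau_{z_\tau}=\Lambda,\qquad P^{\tau+1}_{z_\tau}=\tfrac12\big(\Lambda+s(P_z^\tau-P_z^{\tau+1})\big).
\]
Buffers are always pinned and their satellites are always free.

For each firm $j$ of Step 1, choose $\tau$ with $e_j^\tau\ge e_j^{\tau+1}$. Link $j$ to the buffer of parity $\tau$ with weight $(e_j^\tau-e_j^{\tau+1})/\Lambda$. Now define all intercepts anew by Eq.~\eqref{eq:rule}, with the new links included. Firm $j$ gets the intercept $3e_j^{\tau+1}-2e_j^\tau$ at both parities. Its slack is unchanged as long as the buffers are at their targets.

At $P^\tau$, a buffer $z$ has slack at least $(1-s^2)\Lambda$. Its satellite $z_\tau$ has slack $\pm s\Lambda$, and $z_{\tau+1}$ has slack $(\frac32+O(s))\Lambda$. At every deviation profile, the firms of Step 1 have slack $O(1)$ as $\Lambda\to\infty$. If we set $\gamma=0$ for the buffers and solve Eq.~\eqref{eq:demand} for the other firms, we get $\gamma=O(1)$ for the firms of Step 1 and $\gamma\le s\Lambda$ for the new satellites. These values leave both buffers in, so they are the true solution.

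Therefore the verification in Step 1 is unaffected, and Lemma~\ref{lem:local}(a) applies to the new satellites. Lemma~\ref{lem:local}(b) applies to a buffer $z$, with the pin $z_\tau$ and with $R$ the set of its neighbors from Step 1. Indeed, both sums over $R$ are $O(1/\Lambda)$.

Only the six firms added in this step are still seasonal. The two intercepts of a buffer are $(4+O(s))\Lambda$ and $(6+O(s))\Lambda$. Those of a satellite $z_\tau$ are $\Lambda-sP_z^{\tau+1}$ at parity $\tau$ and $2\Lambda-sP_z^{\tau+1}$ at the other parity.

\paragraph{Step 3: clocks}
For each parity $\tau$ add a {\em clock}. It consists of three {\em leaders} and a firm $o$ that is linked to each of them with weight $s$. For a leader $j$ and for $o$, the targets are
\[
P_j^\tau=M_j+6\Gamma,\qquad P_j^{\tau+1}=M_j+\Gamma,\qquad P_o^\tau=\tfrac32s\Gamma,\qquad P_o^{\tau+1}=9s\Gamma,
\]
where $M_j$ is determined below. Put $e_o=-s\sum_jM_j$, the sum being over the three leaders. Then $o$ satisfies the free case of Eq.~\eqref{eq:rule} at both parities.

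For each of the six seasonal firms $l$, choose $\tau$ with $e_l^\tau\ge e_l^{\tau+1}$. Link $l$ to the first leader of clock $\tau$ with weight $(e_l^\tau-e_l^{\tau+1})/(5\Gamma)$, and redefine its intercept by Eq.~\eqref{eq:rule}. As in Step 2, this intercept no longer depends on the parity.

Suppose for the moment that all leaders are in at every deviation profile. Then Steps 1 and 2 are unaffected, and Lemma~\ref{lem:local}(a) applies to $o$. It remains to treat a leader $j$ of clock $\tau$.

At its deviation profile of parity $\tau$, firm $o$ has slack $13s\Gamma-\frac32s\Gamma>0$ and is in. At its deviation profile of parity $\tau+1$, firm $o$ has slack $8s\Gamma-9s\Gamma<0$ and is out. For a firm of Step 2 linked to $j$, the deviation has the effect of exchanging its two former intercepts. By the values listed at the end of Step 2, the buffers remain in, and each of their satellites has slack $\pm s\Lambda$ or at least $(\frac12-O(s))\Lambda$.

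So no neighbor of $j$ is marginal, and any neighbor that is out has all its own neighbors in. Hence $D_j$ is affine near both deviation profiles, and it depends only on the markups of firms from Steps 2 and 3. Its slopes at the two parities are $-\lambda_j$ and $-\lambda_j'$, with $\lambda_j=1-O(\Gamma^{-2})$ and $\lambda_j'=1-s^2-O(\Gamma^{-2})$. The targets of $j$ satisfy Eq.~\eqref{eq:foc} precisely when
\begin{align*}
e_j-M_j-\Gamma+\tfrac32s^2\Gamma+\rho_j&=\lambda_j(M_j+\Gamma),\\
e_j-M_j-6\Gamma+8s^2\Gamma+\rho_j'&=\lambda_j'(M_j+6\Gamma).
\end{align*}
Here $\rho_j,\rho_j'=O(1/\Gamma)$ are the contributions of the firms of Step 2. The numbers $\lambda_j,\lambda_j',\rho_j,\rho_j'$ do not depend on the leaders' intercepts or on the levels $M$. Since $\lambda_j\ne\lambda_j'$, this linear system has a unique solution, and as $\Gamma\to\infty$,
\begin{equation}\label{eq:clock}
M_j=\Big(\frac{10}{s^2}-\frac{25}2+o(1)\Big)\Gamma,\qquad e_j=2M_j+\Big(2-\frac32s^2+o(1)\Big)\Gamma .
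\end{equation}
With these values, every leader has slack at least $M_j-5\Gamma$ at every deviation profile, while all the multipliers found above are at most $6s\Gamma$. So the leaders are in, as we supposed.

The response of a leader is locally affine in the other markups. Its coefficients are non-negative, and their sum is at most $\|S\|/(2(1-\|S\|))$.

We now have an ordinary market with the oscillation $P^0,P^1$. It has at most $2N$ gates and at most $2N$ anchors, hence at most $8N+15$ firms. Our choice of parameters can ensure that $\|S\|\le\varepsilon$, and that every link between firms of different steps has weight at most $s/10$.

\paragraph{Step 4: the dynamics}
Increase the intercept of each anchor $f\in A_u$ by $\Delta_f=\theta sb_f$, and leave the other intercepts unchanged. Let $\delta^t=m^t-P^t$. There is $r_0>0$, independent of small $\theta$, such that the local formulas above give the unique best responses whenever $\|\delta^t\|\le r_0$.

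The {\em signals} of an even round are the state firms. The signals of an odd round are the gates $u$ and the firm $w$. Let $E^t$ be the maximum of $|\delta_j^t|/\omega_j$ over all firms that are not signals in round $t$, where $\omega_j=0.7s$ for satellites and $\omega_j=1$ otherwise. We claim that, whenever $\|\delta^t\|\le r_0$,
\begin{equation}\label{eq:contract}
E^{t+1}\le0.8\,E^t .
\end{equation}
There are three kinds of firms to check.
\begin{itemize}
\item For an anchor or a buffer, Eq.~\eqref{eq:pinned} gives $|\delta^{t+1}_j|\le(0.7s+0.1s)E^t/s=0.8E^t$.
\item For a satellite, Eq.~\eqref{eq:free} gives $|\delta^{t+1}_j|\le\frac12(s+0.1s)E^t\le0.8\,\omega_jE^t$.
\item The other non-signals of round $t+1$ are the clock firms, the gates that rest in round $t$, and $w$ if $t$ is odd. Their responses are linear in the non-signals of round $t$, with non-negative coefficients of sum at most $1/2$.
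\end{itemize}
This proves Eq.~\eqref{eq:contract}.

Now let $t$ be even, and write $\delta_i^t=\theta x_i$ for the state firms. By Eqs.~\eqref{eq:pinned} and~\eqref{eq:free},
\begin{align*}
\delta_u^{t+1}&=\max_{f\in A_u}\Big(-\theta b_f-\theta\sum_j(v_{fj}+K)x_j\Big)+O(E^t)\\
&=-\theta\min_{f\in A_u}\ell_f(x)-\theta K\sum_jx_j+O(E^t),\\
\delta_w^{t+1}&=\theta\sqrt s\sum_jx_j+O(E^t).
\end{align*}
In the next round the state firms work, and the terms containing $K$ cancel:
\begin{equation}\label{eq:sim}
\delta_i^{t+2}=\max_{u\in U_i}\Big(-\delta_u^{t+1}-\frac K{\sqrt s}\,\delta_w^{t+1}\Big)+O(E^t)=\theta g_i(x)+O(E^t).
\end{equation}
The implied constants do not depend on $\theta$.

Choose $\theta$ so small that $x\in[-1,2]^d$ and $E^t\le\theta$ imply $\|\delta^t\|,\|\delta^{t+1}\|\le r_0$. Since $g$ takes values in $[0,1]^d$, Eq.~\eqref{eq:sim} returns $x$ to $[-1,2]^d$ whenever $E^t/\theta$ is small enough. So if $E^0/\theta$ is small enough, Eqs.~\eqref{eq:contract} and~\eqref{eq:sim} hold forever by induction.

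Multiplying all intercepts and markups by the same positive number multiplies all best responses by that number. We scale by $1/\theta$ and set $P=P^0/\theta$. Since $0.8^2<2/3$, this proves the first property. If $g$ has rational coefficients, we take $K,\sqrt s,\Lambda,\Gamma,\theta$ rational, and then all data are rational.

\paragraph{Step 5: the equilibrium}
We work before the final scaling. The map $\Phi(m)=\frac12(e+Sm)$ is an order-preserving contraction. Define a positive profile $\underline m$ by $M_j+\Gamma/2$ for a leader $j$, by $s\Gamma/2$ for the firms $o$, by $1.8\Lambda$ for the buffers, and by $1/4$ for all other firms. We check that $\Phi(\underline m)\ge\underline m$.

For a leader this follows from Eq.~\eqref{eq:clock}, and $\Phi_o(\underline m)=\frac34s\Gamma$. For a firm of Step 2, $2\Phi_j(\underline m)$ is at least its smaller seasonal intercept minus one tenth of the difference between its two seasonal intercepts. This is $(3.8-O(s))\Lambda$ for a buffer and $(0.9-O(s))\Lambda$ for a satellite.

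For a firm of Step 1 the same bound holds with one fifth in place of one tenth, up to $O(\theta)$. Up to $O(\sqrt s)$, its seasonal intercepts are $(4,4)$, $(4,6)$, $(2,4)$ or $(1,2)$. So $2\Phi_j(\underline m)\ge0.8-O(\sqrt s)-O(\theta)>1/2$.

Hence the fixed point $m^*$ of $\Phi$ satisfies $m^*\ge\underline m>0$. Since $L(m^*)=m^*$, every firm is in at $m^*$. By Lemma~\ref{lem:local}(a), $F=\Phi$ near $m^*$. This proves the second property.
\end{proof}

We draw two consequences. The first concerns the periods that stable oscillations can have.

\begin{corollary}\label{cor:period}
Every even number is the period of a stable oscillation in some market. For every $d$, some market with $O(d)$ firms has a stable oscillation of period $2^{d+1}$. All best responses near these oscillations are unique.
\end{corollary}

\begin{proof}
Suppose $g$ has an orbit of period $T$ and is constant near each point of that orbit. By Theorem~\ref{thm:main}, the corresponding oscillation is stable. Its period is $2T$, because the buffers alternate between two different markups. Such a map $g$ exists in dimension one for every $T$.

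For the second statement take
\[
g_i(x)=\clip\Big(3\,\Big|x_i-\Big(1-\sum_{j<i}(1-x_j)\Big)_+\Big|-1\Big).
\]
On $\{0,1\}^d$ this map adds one to a binary counter, and it is constant near each vertex. Each coordinate is built from a bounded number of affine functions by maxima and minima, so $N=O(d)$.
\end{proof}

The second consequence rules out any algorithm that recognizes when the Cournot conclusion of~\cite{liu} holds for a Bertrand trajectory.

\begin{corollary}\label{cor:undec}
There is a fixed market with rational data for which the following problem is undecidable: given rational initial prices, does the trajectory converge to an equilibrium or a two-period oscillation? This holds even for trajectories along which all best responses are unique.
\end{corollary}

\begin{proof}
We use the encoding idea of~\cite{moore,koiran}. Take a Turing machine with symbols $0$ (blank) and $1$ whose halting problem on finite inputs is undecidable. Let its states be $1,\dots,J$. By adding a parity bit to the state, we may assume that the state changes at every step before halting.

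Encode a configuration with state $j$, left half-tape $(\alpha_k)_{k\ge1}$ and right half-tape $(\beta_k)_{k\ge1}$, where $\beta_1$ is under the head, as the rational point
\[
\Big(\frac jJ,\ \sum_k\frac{2\alpha_k}{3^k},\ \sum_k\frac{2\beta_k}{3^k}\Big)\in[0,1]^3 .
\]
Consider the finitely many disjoint boxes $Q=\{j/J\}\times I\times I'$ with $I,I'\in\{[0,\frac13],[\frac23,1]\}$. On each box, one step of the machine is a rational affine map $\psi^Q$. For a halting state let $\psi^Q$ be the identity. For a large integer $Z$, the map
\[
g_i(x)=\clip\Big(\max_Q\big(\psi_i^Q(x)-Z\operatorname{dist}(x,Q)\big)\Big)
\]
agrees with the machine on all encodings. Distances are in the maximum norm, so $g$ has a rational representation of the form~\eqref{eq:maxmin}.

Apply Theorem~\ref{thm:main} and start at $P+(x^0,0)$, where $x^0$ encodes an input. If the machine halts, $x^k$ is eventually constant and the trajectory reaches a two-period oscillation. Otherwise $|x_1^{k+1}-x_1^k|\ge1/J$ for all $k$, so $m^{2k}$ does not converge.
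\end{proof}

\section{Conclusion}

The two-period theorem for linear Cournot games does not extend to linear Bertrand games. When excluded firms price at cost, it fails as soon as there are three firms. With more firms, best responses in prices reproduce every continuous piecewise affine map of a cube, however ties are broken. This can happen in markets with weak substitution and a locally stable equilibrium in which all firms sell.

Our results show what the model allows, and they do not say how often it happens. The dynamics we construct are local, and their irregular part is small compared with the markups. It would be interesting to bound the size of chaotic price fluctuations, and to settle whether three or four firms with fully symmetric demand can have a period above two. Another question is whether universality survives when the firms update one at a time.

\begin{thebibliography}{99}

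\bibitem{andrade} G.~P. Andrade, R.~Frongillo, and G.~Piliouras. No-regret learning in games is Turing complete. In {\em ACM Conference on Economics and Computation}, 2023.

\bibitem{bertrand} J.~Bertrand. Review of {\em Th\'eorie math\'ematique de la richesse sociale} and {\em Recherches sur les principes math\'ematiques de la th\'eorie des richesses}. {\em Journal des Savants}, 1883.

\bibitem{canovas} J.~S. C\'anovas, T.~Puu, and M.~Ruiz Mar\'in. The Cournot--Theocharis problem reconsidered. {\em Chaos, Solitons \& Fractals}, 37, 2008.

\bibitem{cheung} Y.~K. Cheung, S.~Leonardos, and G.~Piliouras. Learning in markets: Greed leads to chaos but following the price is right. arXiv:2103.08529, 2021.

\bibitem{cumbul} E.~Cumbul and G.~Vir\'ag. Multilateral limit pricing in price-setting games. {\em Games and Economic Behavior}, 111, 2018. See also their working paper {\em Non-supermodular price-setting games}, 2014.

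\bibitem{dana} R.-A. Dana and L.~Montrucchio. Dynamic complexity in duopoly games. {\em Journal of Economic Theory}, 40, 1986.

\bibitem{fh15} A.~Federgruen and M.~Hu. Multi-product price and assortment competition. {\em Operations Research}, 63, 2015.

\bibitem{fh21} A.~Federgruen and M.~Hu. Global robust stability in a general price and assortment competition model. {\em Operations Research}, 69, 2021.

\bibitem{goles} E.~Goles and J.~Olivos. Periodic behaviour of generalized threshold functions. {\em Discrete Mathematics}, 30, 1980.

\bibitem{koiran} P.~Koiran, M.~Cosnard, and M.~Garzon. Computability with low-dimensional dynamical systems. {\em Theoretical Computer Science}, 132, 1994.

\bibitem{ledvina} A.~Ledvina and R.~Sircar. Dynamic Bertrand oligopoly. {\em Applied Mathematics and Optimization}, 63, 2011. arXiv:1004.1726.

\bibitem{liyorke} T.-Y. Li and J.~A. Yorke. Period three implies chaos. {\em American Mathematical Monthly}, 82, 1975.

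\bibitem{liu} Z.~Liu, H.~Lu, L.~Shan, and Z.~Wang. On the oscillations in Cournot games with best response strategies. arXiv:2410.09435, 2024.

\bibitem{marcus} C.~M. Marcus and R.~M. Westervelt. Dynamics of iterated-map neural networks. {\em Physical Review A}, 40, 1989.

\bibitem{matsumoto} A.~Matsumoto and F.~Szidarovszky. Theocharis problem reconsidered in differentiated oligopoly. {\em Economics Research International}, 2014.

\bibitem{milgrom} P.~Milgrom and J.~Roberts. Rationalizability, learning, and equilibrium in games with strategic complementarities. {\em Econometrica}, 58, 1990.

\bibitem{moore} C.~Moore. Unpredictability and undecidability in dynamical systems. {\em Physical Review Letters}, 64, 1990.

\bibitem{ovch} S.~Ovchinnikov. Max-min representation of piecewise linear functions. {\em Beitr\"age zur Algebra und Geometrie}, 43, 2002.

\bibitem{rand} D.~Rand. Exotic phenomena in games and duopoly models. {\em Journal of Mathematical Economics}, 5, 1978.

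\bibitem{shubik} M.~Shubik and R.~Levitan. {\em Market Structure and Behavior}. Harvard University Press, 1980.

\bibitem{singh} N.~Singh and X.~Vives. Price and quantity competition in a differentiated duopoly. {\em RAND Journal of Economics}, 15, 1984.

\bibitem{theocharis} R.~D. Theocharis. On the stability of the Cournot solution on the oligopoly problem. {\em Review of Economic Studies}, 27, 1960.

\end{thebibliography}

\end{document}
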